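# A Little Information Is a Dangerous Thing: Exact Failure Laws for Score Alignment and Prior Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior Guidance shrinks the latent code of a diffusion model to raise the likelihood of the decoded sample. Its success has been attributed to Score Alignment, an infinitesimal condition observed at nearly all latents of high-dimensional models. We ask whether high dimension forces this behaviour, and we determine the worst case. Let $I$ be the mutual information between the data and its noisy version at the final noise level. In dimension $D$, under a mild covering assumption, the largest possible fraction of misaligned latents is $\min(1,I/\log D)+o(1)$. This is one end of an explicit law for the failure probability of every guidance step that gains $o(\sqrt D)$ nats of prior log-density. For steps between fixed quantiles of the prior, the threshold is $I\asymp\sqrt D$. At that step size, Score Alignment at nearly all latents is neither necessary nor sufficient for Prior Guidance to work at nearly all latents.

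## 1 Introduction

The probability-flow ODE of a diffusion model decodes Gaussian noise into data, and rescaling the noise changes how detailed the result looks (Song et al., 2021). Karczewski, Heinonen and Garg (2025) named this operation *Prior Guidance* and interpreted it as likelihood control. They introduced *Score Alignment* (SA), which says that an infinitesimal contraction of the latent does not lower the likelihood of its decoding.

They proved SA for linear flows and exhibited a planar mixture violating it. In trained models, they found it at 97% of CIFAR-10 latents and at every ImageNet latent tested. This suggests a concentration effect, since the prior contributes about $D$ to the alignment. How complex must the data be to overcome that contribution? And if nearly all latents pass the test, does a guidance step of realistic size work?

We answer both questions for exact scores. Our contributions are:

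- a dimension-free bound on the data's contribution to the alignment, which gives SA guarantees for nonlinear flows (Section 3);
- the asymptotically exact worst-case failure probability of SA and of Prior Guidance, as a function of the mutual information (Section 4);
- datasets on which the SA test gives the wrong verdict at nearly all latents, in either direction (Section 5).

## 2 Background

All logarithms are natural. We write $\gamma$ for the standard Gaussian law on $\mathbb R^D$ and for its density, and $\phi,\Phi$ for the scalar Gaussian density and distribution function. The operator norm is $\|\cdot\|$.

### 2.1 The decoder

Let the data $X\in\mathbb R^D$ have compact support, and let $Z\sim\gamma$ be independent of it. Dividing the forward process $\alpha_tX+\sigma_tZ$ by $\sigma_t$ gives $Y_r=rX+Z$, where $r=\alpha_t/\sigma_t$. We stop at any positive noise level and rescale $X$ so that this level is $r=1$.

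Let $m_r(x)$ and $C_r(x)$ be the mean and covariance of $X$ given $Y_r=x$. The probability-flow ODE is

$$\dot x_r=m_r(x_r),\qquad x_0=z.$$

If $z\sim\gamma$, then $x_r$ has the law of $Y_r$. The decoder $F(z)=x_1$ is a smooth diffeomorphism carrying $\gamma$ to the density $p$ of $X+Z$. For finitely supported $X$, this is a Gaussian mixture.

### 2.2 Two measures of complexity

The I-MMSE formula (Guo, Shamai and Verdú, 2005) states that

$$I:=I(X;X+Z)=\int_0^1 r\,\mathbb E\operatorname{tr}C_r(Y_r)\,dr. \tag{1}$$

For discrete data, $I$ is at most the entropy of $X$. We also let $K$ be the least number of unit balls covering the support of $X$.

### 2.3 Failure of guidance

A guidance step of size $\ell\ge0$ replaces $z$ by $\beta z$, where

$$\epsilon=\ell/D,\qquad \beta=e^{-\epsilon}.$$

For $\ell\ll D$, this raises the prior log-density of a typical latent by about $\ell$. The alignment is

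$$\omega(z)=\nabla\log p(F(z))^\top\frac{\partial F}{\partial z}\,\nabla\log\gamma(z)=-z\cdot\nabla_z\log p(F(z)).$$

The sets on which SA and Prior Guidance fail are

$$\mathcal F_0=\{\omega<0\},\qquad \mathcal F_\ell=\{z:p(F(\beta z))<p(F(z))\}\quad(\ell>0).$$

## 3 When does dimension force alignment?

Put $M_r=rC_r$, the Jacobian of $m_r$, and $J=\partial F/\partial z$. The instantaneous change of variables formula (Chen et al., 2018) gives

$$-\log p(F(z))=\frac{|z|^2}{2}+A(z)+\frac D2\log2\pi,\qquad A=\log\det J=\int_0^1\operatorname{tr}M_r(x_r)\,dr. \tag{2}$$

Thus $A\ge0$, $\mathbb EA=I$, and $\omega=|z|^2+z\cdot\nabla A$. Misalignment requires the radial derivative of $A$ to reach order $D$. The next estimate shows that a steep $A$ must also be large.

**Proposition 1.** There are a universal constant $C$ and a function $Q\ge0$ such that

$$|z\cdot\nabla A|\le(1+A\|J\|)\,Q\le(1+Ae^A)\,Q,\qquad \mathbb EQ\le C(1+I)(1+\log K).$$

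Neither the dimension nor the diameter of the data appears. The proof in Appendix B compares the transported latent with the noise predictor along the trajectory. Both have length about $\sqrt D$, but their difference is driven only by posterior fluctuations.

**Theorem 1.**

(i) For every $a>0$, with $C$ universal,

$$\gamma(\mathcal F_0)\le\frac Ia+\frac{C(1+ae^a)(1+I)(1+\log K)}{D}.$$

(ii) Fix $\eta>0$. Then $\gamma(\mathcal F_0)\to0$ as $D\to\infty$, uniformly over data with at most $D^{1/2-\eta}$ atoms, whatever their positions and weights.

When $\log K=D^{o(1)}$, taking $a$ slightly below $\log D$ in (i) bounds the misaligned fraction by $I/\log D+o(1)$. We show next that this is sharp, including the constant.

## 4 How often can Prior Guidance fail?

Write $L=\log D$ and $\Lambda=L+\ell$. For an information budget $B\ge0$, define

$$W_D(\ell,B)=\sup\{\gamma(\mathcal F_\ell):\ I\le B,\ \log K\le\Lambda^2\}.$$

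The supremum is over data distributions on $\mathbb R^D$. For large $D$, the covering condition admits all datasets of polynomial size.

To see what the answer should be, apply the same step repeatedly to one latent. By (2), each failure raises $A$ by at least about $\ell$. By Proposition 1, a run of failures can start only where $A$ is at least about $L$. A run of $n$ failures involves $n+1$ latents, on which $A$ therefore averages at least about $L+n\ell/2$. This leads to

$$\Psi(B)=\sup\Big\{\sum_{n\ge1}q_n\frac n{n+1}:\ q_n\ge0,\ \sum_nq_n\le1,\ \sum_nq_n\Big(L+\frac{n\ell}2\Big)\le B\Big\}. \tag{3}$$

**Theorem 2.** Let $D\to\infty$ and $\ell=\ell_D\ge0$.

(i) If $\ell=o(\sqrt D)$, then

$$\sup_{B\ge0}|W_D(\ell,B)-\Psi(B)|\to0.$$

(ii) If $\ell=O(\sqrt D)$, then $W_D(\ell,B_D)\to0$ if and only if $B_D=o(\Lambda)$. If $B_D/\Lambda\to\infty$, then $W_D(\ell,B_D)\to1$.

The upper bounds are proved in Appendix C and the lower bounds in Appendix D. The law has two simple ends.

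> **Score Alignment.** The worst-case misaligned fraction is $\min(1,B/\log D)+o(1)$.
>
> **Finite steps.** If $\log D\ll\ell\ll\sqrt D$, the worst-case failure probability is, up to $o(1)$, the piecewise linear function of $B$ through the points $\big(\frac{n\ell}2,\frac n{n+1}\big)$, $n=0,1,2,\dots$

The lower bounds use finitely many points on a line, with entropy at most $B$. The theorem therefore also holds with entropy in place of $I$. The covering condition plays a small role: the upper bound needs only $\log K=D^{o(1)}$ when $\ell=O(L)$, and needs no such condition when $\ell/L\to\infty$.

## 5 What does the alignment test certify?

Karczewski et al. (2025) move the squared latent norm between fixed quantiles of $\chi^2_D$. This corresponds to $\ell\asymp\sqrt D$. By Theorem 2, such steps work whenever $I=o(\sqrt D)$, although SA can already fail at $I\approx\log D$. The opposite mismatch also occurs.

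**Corollary 1.** Fix $\delta,\eta>0$ and let $\ell=\delta\sqrt D$. For all large $D$:

(a) some equally weighted dataset of at most $C_\eta D$ points has $\gamma(\mathcal F_0)\ge1-\eta$ and $\gamma(\mathcal F_\ell)\le\eta$;

(b) some finitely supported distribution has $\gamma(\mathcal F_0)\le\eta$ and $\gamma(\mathcal F_\ell)\ge1-\eta$.

SA at *every* latent does imply that guidance works. In (b), however, each step crosses many thin misaligned layers. A random latent rarely lies in one, yet together they reverse the change in likelihood.

## 6 Related Work

The closest work is Karczewski et al. (2025), to which Score Alignment and its integral representation along the flow are due. We know of no earlier bound on the probability of SA for a general class of nonlinear flows.

Kong, Brekelmans and Ver Steeg (2023) express diffusion likelihoods through integrated denoising errors, and (1)–(2) are standard. Controlling a heat-flow map through the sign of its velocity gradient goes back to Kim and Milman (2012). Covering numbers serve as intrinsic dimension in Li and Yan (2024). Our proof of Theorem 1(ii) uses the splitting behind Ramer's (1974) Gaussian change of variables formula.

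Gao and Jiao (2026) find the sharp worst-case acceleration of the probability flow. They isolate the posterior covariance applied to the velocity, a term that also drives our equation (6). Their bound depends on dimension and concerns one noise level. Ours is integrated over the path and depends on information.

Salmona et al. (2022) show that generators of multimodal laws need large Lipschitz constants, a mechanism our examples exploit. Le Lan and Dinh (2021) show that general reparametrizations can reorder densities. Theorem 2 gives the information that the data must carry for the probability flow to reorder them along latent rays.

## 7 Conclusion

Dimension protects Score Alignment below $\log D$ nats of information, and protects quantile-sized Prior Guidance below $\sqrt D$ nats. Both thresholds are sharp. Alignment observed in richer models must therefore come from additional structure in the data or the network.

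These are worst-case results for exact scores. We have not determined the exact profile at $\ell\asymp\sqrt D$, whether the covering condition can be dropped for $\ell=O(\log D)$, or whether Theorem 1(ii) extends to $D^{1-\eta}$ atoms.

## A Auxiliary results

### A.1 Gaussian integration by parts

For a smooth vector field $u$ with bounded Jacobian $\partial u$, put $\delta u=Z\cdot u(Z)-\operatorname{div}u(Z)$. We use the classical identities

$$\mathbb E\,\delta u=0,\qquad \mathbb E(\delta u)^2=\mathbb E|u|^2+\mathbb E\operatorname{tr}\big((\partial u)^2\big). \tag{4}$$

### A.2 Fourth moments of the denoising error

**Lemma A.1.** Let $V=X-m_r(Y_r)$. Then

$$I_4:=\int_0^1r^3\,\mathbb E|V|^4\,dr\le C(1+I)(1+\log K).$$

*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $Y_r$. Then $\mathbb E|X-X'|^2=2\mathbb E|V|^2$, and $\mathbb E|V|^4\le\mathbb E|X-X'|^4$ by Jensen's inequality.

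Partition the support into $K$ sets $\Omega_i$ of masses $\pi_i$, each inside a unit ball with centre $c_i$. Let $\rho_i$ be the density of $Y_r$ on the event $X\in\Omega_i$, so that $\int\rho_i=\pi_i$. Put $s_{ij}=r|c_i-c_j|$ and $s_0=\sqrt{32(1+\log K)}$.

If $s_{ij}\ge s_0$, the sets $r\Omega_i$ and $r\Omega_j$ lie on opposite sides of the hyperplane bisecting $rc_i$ and $rc_j$, at distance at least $s_{ij}/2-1\ge s_{ij}/4$ from it. Hence

$$\mathbb P(X\in\Omega_i,X'\in\Omega_j)=\int\frac{\rho_i\rho_j}{\sum_k\rho_k}\le\int\min(\rho_i,\rho_j)\le(\pi_i+\pi_j)e^{-s_{ij}^2/32}.$$

For every pair $i,j$, on the event above we have $r|X-X'|\le2\max(s_{ij},s_0)$. Therefore

$$r^4\mathbb E|V|^4\le8s_0^2r^2\mathbb E|V|^2+16\sum_{i,j:\,s_{ij}\ge s_0}(\pi_i+\pi_j)s_{ij}^4e^{-s_{ij}^2/32}.$$

Integrating against $dr/r$ gives

$$I_4\le8s_0^2I+32K\int_{s_0}^\infty s^3e^{-s^2/32}\,ds=8s_0^2I+\frac{512}{e}(s_0^2+32).\qquad\square$$

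## B Derivation of the alignment bounds

### B.1 Proof of Proposition 1

Posterior quantities are evaluated at $x_r$. We write $\langle\cdot\rangle$ for posterior expectation and $V=X-m_r$.

**Step 1: The flow expands.** The matrix $J_r=\partial x_r/\partial z$ solves $\dot J_r=M_rJ_r$ with $M_r\succeq0$. Thus $|J_rv|$ is nondecreasing for every $v$, and all singular values of $J_r$ are at least one. For $s\le r$,

$$\|J_rJ_s^{-1}\|\le\|J\|\le\det J=e^A. \tag{5}$$

**Step 2: Compare with the noise predictor.** Put

$$y_r=x_r-rm_r,\qquad g_r=r^2\langle V|V|^2\rangle.$$

The posterior weight of a data point $\xi$ is proportional to $\exp(rx_r\cdot\xi-r^2|\xi|^2/2)$. Differentiating in space gives $g_r=(\nabla\operatorname{tr}M_r)(x_r)$, so

$$z\cdot\nabla A=\int_0^1g_r\cdot J_rz\,dr.$$

Along the flow, the derivative of the exponent is

$$(x_r+rm_r)\cdot\xi-r|\xi|^2=y_r\cdot\xi-r|\xi-m_r|^2+r|m_r|^2.$$

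Taking its posterior covariance with $\xi$ yields $\frac d{dr}m_r(x_r)=C_ry_r-r\langle V|V|^2\rangle$. Consequently

$$\dot y_r=-r\frac d{dr}m_r(x_r)=-M_ry_r+g_r.$$

The difference $w_r=J_rz-y_r$ therefore solves

$$\dot w_r=M_rw_r+2M_ry_r-g_r,\qquad w_0=0. \tag{6}$$

**Step 3: A bound on each path.** Define

$$U=\int_0^1r^3\langle|V|^4\rangle\,dr,\qquad U'=\int_0^1r\langle(y_r\cdot V)^2\rangle\,dr,\qquad Q=2U+U'.$$

Cauchy–Schwarz, first in the posterior and then in $r$, gives

$$\int|g_r|\le\sqrt{AU},\qquad\int|M_ry_r|\le\sqrt{AU'},\qquad\int|g_r\cdot y_r|\le\sqrt{UU'}.$$

By (5), (6) and variation of constants, $|w_r|\le\|J\|(2\sqrt{AU'}+\sqrt{AU})$. Hence

$$|z\cdot\nabla A|\le\sqrt{UU'}+A\|J\|\big(2\sqrt{UU'}+U\big)\le(1+A\|J\|)Q.$$

**Step 4: Take expectations.** Since $x_r$ has the law of $Y_r$, we have $\mathbb EU=I_4$, and we may compute $\mathbb EU'$ at $Y_r=rX+Z$.

There $y_r=Z+rV$. For fixed $X$, the Jacobian of $V$ in $Z$ is $-rC_r$. Thus

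$$y_r\cdot V=\delta V+r\big(|V|^2-\operatorname{tr}C_r\big).$$

We use (4) conditionally on $X$, together with $\langle|V|^2\rangle=\operatorname{tr}C_r$ and $\operatorname{tr}(C_r^2)\le(\operatorname{tr}C_r)^2$:

$$\begin{aligned}\mathbb E(y_r\cdot V)^2&\le2\mathbb E|V|^2+2r^2\mathbb E\operatorname{tr}(C_r^2)+2r^2\big(\mathbb E|V|^4-\mathbb E(\operatorname{tr}C_r)^2\big)\\&\le2\mathbb E|V|^2+2r^2\mathbb E|V|^4.\end{aligned}$$

So $\mathbb EQ\le2I+4I_4$, and Lemma A.1 completes the proof. $\square$

### B.2 Proof of Theorem 1

If $\omega<0$, then either $|z|^2<D/2$, which has probability at most $8/D$, or

$$(1+A\|J\|)Q\ge D/2. \tag{7}$$

Part (i) follows by splitting on $A>a$ and applying Markov's inequality to $A$ and $Q$.

For (ii), suppose $X$ has $N\le D^{1/2-\eta}$ atoms. We improve the bound $\|J\|\le e^A$.

**Step 1: A matrix inequality.** Put $S_r=J_r^{-1}$ and $S=S_1$, so that $\dot S_r=-S_rM_r$ and $\|S_r\|\le1$. Then

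$$\operatorname{tr}(\mathrm{Id}-S)=\int_0^1\operatorname{tr}(S_rM_r)\,dr\le A.$$

Expanding $\operatorname{tr}\big((\mathrm{Id}-S_r)^\top(\mathrm{Id}-S_r)M_r\big)\ge0$ gives

$$2\operatorname{tr}(S_rM_r)\le\operatorname{tr}M_r-\frac12\frac d{dr}\|S_r\|_F^2.$$

Let $\lambda_j\ge1$ be the singular values of $J$. After integration,

$$A-\operatorname{tr}(\mathrm{Id}-S)\ge\frac12\sum_j\Big(\log\lambda_j-\frac{1-\lambda_j^{-2}}2\Big)\ge\frac12\log\|J\|-\frac14, \tag{8}$$

because every summand is nonnegative.

**Step 2: Couple the latent to the noise.** Set $z=F^{-1}(X+Z)$, which has law $\gamma$, and $u=Z-z$. For fixed $X$, we have $\partial u=\mathrm{Id}-S$. Since $\mathbb E|z|^2=\mathbb E|Z|^2$, (4) gives

$$\mathbb E|u|^2=2\mathbb E[Z\cdot u]=2\mathbb E\operatorname{tr}(\mathrm{Id}-S)\le2I.$$

Also $\|\mathrm{Id}-S\|_F^2\le2\operatorname{tr}(\mathrm{Id}-S)$, since $\|S\|_F^2\le D$. Hence $\mathbb E(\delta u)^2\le4I\le4\log N$.

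Let $\pi_X$ be the weight of the sampled atom. From $p(X+Z)\ge\pi_X\gamma(Z)$ and (2),

$$A\le\log\frac1{\pi_X}+\frac{|Z|^2-|z|^2}2\le\log\frac1{\pi_X}+Z\cdot u.$$

Combining this with (8) gives $\log\|J\|\le2\log(1/\pi_X)+2\,\delta u+1/2$.

**Step 3: Conclude.** As $\mathbb E[1/\pi_X]=N$, Markov's and Chebyshev's inequalities give $\|J\|\le D^{1-\eta}$ with probability tending to one. Moreover $\mathbb EA=O(L)$ and $\mathbb EQ=O(L^2)$. Thus the probability of (7) tends to zero, uniformly in the data. $\square$

## C Upper bounds in Theorem 2

Consider any sequence of budgets $B$ and admissible data. Passing to subsequences, we may assume that $B/\Lambda$, $\ell/L$ and $\ell/\sqrt D$ converge in $[0,\infty]$. If $B/\Lambda\to\infty$, then $\Psi(B)\to1$ and there is nothing to prove. So assume $B=O(\Lambda)$.

In Steps 1–3, $\ell=o(\sqrt D)$. Fix an integer $n_0\ge1$ and $\eta\in(0,1/2)$.

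**Step 1: Small steps nearly preserve the prior.** Choose $\lambda$ with $\sqrt D\ll\lambda\ll D$ and $\epsilon\lambda\to0$. The shell $G=\{z:\big||z|^2-D\big|\le\lambda\}$ has probability $1-o(1)$. For $z\in G$ and $0\le s\le n_0\epsilon$,

$$\log\frac{e^{sD}\gamma(z)}{\gamma(e^{-s}z)}=sD-\frac{1-e^{-2s}}2|z|^2\le s\lambda+s^2|z|^2=o(1).$$

Changing variables gives, uniformly in these $s$ and in $f\ge0$,

$$\mathbb E[f(e^{-s}z)\mathbf 1_G(z)]\le(1+o(1))\,\mathbb Ef(z). \tag{9}$$

Applying (9) to a set and to its complement shows that $e^{-s}z$ is within $o(1)$ of $\gamma$ in total variation.

**Step 2: The cost of one failure.** By (2), for large $D$ every $z\in\mathcal F_\ell\cap G$ satisfies

$$A(\beta z)\ge A(z)+(1-\eta/2)\ell. \tag{10}$$

When $\ell=O(L)$, we claim in addition that

$$\gamma\big(\mathcal F_\ell\cap\{A<(1-\eta)L\}\big)\to0. \tag{11}$$

Put $a=(1-\eta/2)L$ and $\zeta=|z\cdot\nabla A|\,\mathbf 1_{\{A\le a\}}$. Here $I=O(L)$ and $\log K=O(L^2)$, so Proposition 1 gives

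$$\mathbb E\zeta=O(L^4D^{1-\eta/2})=o(D).$$

This is the only use of the covering condition.

Let $z\in G$ belong to the event in (11). If $\ell=0$, then $\zeta(z)\ge D/2$, and Markov's inequality proves the claim.

If $\ell>0$, then by (10) the function $\min(A,a)$ rises by at least $\min(\ell,\eta L)/2\ge c\ell$ between $z$ and $\beta z$, for some $c>0$ independent of $D$. Hence

$$\int_0^\epsilon\zeta(e^{-s}z)\,ds\ge c\ell.$$

By (9), the probability of this event on $G$ is at most $(1+o(1))\,\epsilon\,\mathbb E\zeta/(c\ell)=o(1)$.

**Step 3: Count runs.** Put $z_j=\beta^jz$ for $0\le j\le n_0$. Say that step $j<n_0$ fails if $z_j\in\mathcal F_\ell$. Let $G'$ be the event that all $z_j$ lie in $G$ and, if $\ell=O(L)$, avoid the set in (11). By Steps 1 and 2, $\mathbb P(G')\to1$.

A maximal run of $n$ failing steps involves the $n+1$ points $z_j,\dots,z_{j+n}$. Different maximal runs involve disjoint sets of indices. On $G'$, for large $D$,

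$$\sum_{i=0}^nA(z_{j+i})\ge(n+1)\Big(A(z_j)+\Big(1-\frac\eta2\Big)\frac{n\ell}2\Big)\ge(1-\eta)(n+1)\Big(L+\frac{n\ell}2\Big).$$

The last inequality uses (11) if $\ell=O(L)$. If $\ell/L\to\infty$, it uses only $A\ge0$ and $\eta\ell/4\ge L$.

Let $N_n$ count the maximal runs of length $n$, and set

$$q_n=\frac{n+1}{n_0+1}\,\mathbb E[N_n\mathbf 1_{G'}].$$

Disjointness gives $\sum q_n\le1$. Since $A\ge0$, applying (9) to $A$ gives

$$(1-\eta)\sum_nq_n(L+n\ell/2)\le(1+o(1))B.$$

Counting the failing steps gives

$$\sum_nq_n\frac n{n+1}=\frac{n_0}{n_0+1}\gamma(\mathcal F_\ell)+o(1).$$

Rescaling $q$ in (3) shows that $\Psi(cB)\le c\Psi(B)$ for $c\ge1$. Therefore

$$\gamma(\mathcal F_\ell)\le\frac{n_0+1}{n_0(1-\eta)}\Psi(B)+o(1).$$

Letting $n_0\to\infty$ and $\eta\to0$ proves the upper bound in (i).

**Step 4: The threshold in (ii).** Suppose $B=o(\Lambda)$. If $\ell=o(\sqrt D)$, use Step 3 and $\Psi(B)\le2B/\Lambda$.

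If $\ell\asymp\sqrt D$, take $\lambda=\kappa\sqrt D$ with $\kappa$ fixed. Then (9) holds at $s=\epsilon$ with a constant factor $C_\kappa$. A failure on $G$ forces $A(\beta z)\ge\ell/2$, so

$$\gamma(\mathcal F_\ell)\le2/\kappa^2+2C_\kappa B/\ell.$$

Let $D\to\infty$ and then $\kappa\to\infty$. $\square$

## D Extremal datasets

### D.1 Prescribing the decoded likelihood

Partition $\mathbb R$ into finitely many intervals $E_1<E_2<\cdots$, called *cells*, with Gaussian masses $\pi_k>0$. Assign to $E_k$ a finitely supported law $\nu_k$, called its *block*, and put $b_k=\nu_k*\phi$. On $E_k$, let $\tau$ be the increasing map carrying $\phi\mathbf 1_{E_k}/\pi_k$ to $b_k$, and define

$$\Gamma(s)=\log\pi_k+\log b_k(\tau(s)).$$

Place the data on the first coordinate axis, giving weight $\pi_k$ to the translate of $\nu_k$ by $kT$.

**Lemma D.1.** As $T\to\infty$ with everything else fixed, for $z_1$ in the interior of a cell,

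$$\log p(F(z))\to\Gamma(z_1)+\sum_{i\ge2}\log\phi(z_i),\qquad \omega(z)\to\sum_{i\ge2}z_i^2-z_1\Gamma'(z_1).$$

*Proof.* The flow fixes the last $D-1$ coordinates. On the first it is an increasing map $f$, hence the quantile map to the first marginal $p^{(1)}$ of $p$.

At $kT+x$, the distribution function of $p^{(1)}$ converges to $\sum_{j<k}\pi_j+\pi_k\int_{-\infty}^xb_k$. So $f(s)-kT\to\tau(s)$ inside $E_k$. The density and its derivative at $kT+x$ converge locally uniformly to $\pi_kb_k(x)$ and $\pi_kb_k'(x)$. Both claims follow, using $f'=\phi/(p^{(1)}\circ f)$. $\square$

Note that $(1-\beta^2)/2\le\epsilon$. For each $D$ we can therefore choose $T$ so large that the following implications hold outside a set of probability $1/D$:

$$\begin{aligned}\Gamma(z_1)-\Gamma(\beta z_1)>\epsilon|z|^2&\ \Longrightarrow\ z\in\mathcal F_\ell\quad(\ell>0),\\ z_1\Gamma'(z_1)>|z|^2&\ \Longrightarrow\ z\in\mathcal F_0,\\ z_1\Gamma'(z_1)<0&\ \Longrightarrow\ z\notin\mathcal F_0.\end{aligned} \tag{12}$$

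**Lemma D.2.** For every $\eta>0$, there is a uniform law on finitely many points whose smoothed density $b$ satisfies $b'>0$ on a compact interval of $b$-mass greater than $1-\eta$.

*Proof.* Smoothing the density $2x/R^2$ on $[0,R]$ gives

$$b'(x)=\frac2{R^2}\big[\Phi(x)-\Phi(x-R)-R\phi(x-R)\big].$$

For large $R$, this is positive on $[0,R-\sqrt R]$, whose $b$-mass tends to one. Fix a large $R$ and replace the law by sufficiently many equally weighted quantiles. Under this approximation, $b$ and $b'$ converge locally uniformly. $\square$

We call this block a *ramp*.

### D.2 Lower bounds in Theorem 2

We prove $W_D(\ell,B)\ge\Psi(B)-o(1)$ for all sequences with $\ell=O(\sqrt D)$. This completes (i). It also completes (ii), since $\Psi(B)\ge\frac12\min(1,B/\Lambda)$ and $\Psi(B)\to1$ when $B/\Lambda\to\infty$.

**Step 1: Reduce to fixed weights.** Fix $n_0$ and $\eta$. Take a feasible $q$ in (3) within $\eta$ of the supremum. Move all mass at $n>n_0$ to $n_0$, multiply by $1-\eta$, and round each entry down to a multiple of $\eta/n_0$. The new vector has objective at least $\Psi(B)-3\eta-1/n_0$, total mass at most $1-\eta$, and cost at most $(1-\eta)B$.

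Only finitely many such vectors exist. Passing to a subsequence, we may assume that $q$ is fixed and that either $\inf_D\ell>0$ or $\ell\to0$. The case $q=0$ is trivial. Otherwise $B\ge c\Lambda$ for some $c>0$. It then suffices to construct data with $e^{O(\Lambda)}$ atoms such that

$$\text{entropy}\le\sum_nq_n\Big(L+\frac{n\ell}2\Big)+o(\Lambda),\qquad \gamma(\mathcal F_\ell)\ge\sum_nq_n\frac n{n+1}-\eta-o(1). \tag{13}$$

For each $n$ with $q_n>0$, choose a set $\mathcal R_n=\{s:a_n\le|s|<a_n'\}$ of Gaussian mass $q_n$. Since $\sum q_n<1$, these sets can be taken disjoint, with $0<a_n<a_n'<\infty$. Constants below may depend on these choices but not on $D$.

**Step 2: A staircase, when $\inf_D\ell>0$.** Define the *stairs*

$$\Sigma_k=\{s:e^{-(k+1)\epsilon}<|s|\le e^{-k\epsilon}\},\qquad k\in\mathbb Z.$$

Multiplication by $\beta$ maps $\Sigma_k$ onto $\Sigma_{k+1}$. Put $h=\ell+\sqrt\Lambda$. If $\Sigma_k\subset\mathcal R_n$, give it the level $j=k\bmod(n+1)\in\{0,\dots,n\}$, and cut each of its two halves into $\lceil e^{jh}\rceil$ cells of equal mass.

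The rest of the line, split at zero, consists of $O(1)$ intervals, and each becomes one cell. Use any fixed block on the positive cells and its reflection on the negative cells.

Each stair inside $\mathcal R_n$ has mass $\asymp\epsilon$, and consecutive masses have ratio $1+O(\epsilon)$. So each level of $\mathcal R_n$ has total mass $q_n/(n+1)+O(\epsilon)$, and a cell of level $j$ has mass $\asymp\epsilon e^{-jh}$. There are $e^{O(\Lambda)}$ atoms, and the entropy is at most

$$\sum_{n:\,q_n>0}\sum_{j=0}^n\Big(\frac{q_n}{n+1}+O(\epsilon)\Big)\Big(\log\frac1\epsilon+jh\Big)+O(1).$$

Since $\log(1/\epsilon)\le L+O(1)$, the entropy bound in (13) holds.

Suppose $z_1$ has level $j<n$ in $\mathcal R_n$, and the next stair also lies in $\mathcal R_n$. The union of these events has probability $\sum q_n\,n/(n+1)-o(1)$. Let $b$ be the smoothed block of the cell containing $z_1$. Every smoothed block is bounded by one, so

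$$\Gamma(z_1)-\Gamma(\beta z_1)\ge h+\log b(\tau(z_1))-O(1).$$

The law of $\log b(\tau(z_1))$ does not depend on $D$. The variable $\epsilon|z|^2$ has mean $\ell$ and variance $2\ell^2/D=O(1)$. As $h-\ell\to\infty$, the first condition in (12) holds on these events outside a set of probability $o(1)$. This proves (13).

**Step 3: A sawtooth, when $\ell\to0$.** Put $\mathcal R=\bigcup\mathcal R_n$ and $\bar q=\sum q_n$. Cut the line into $N=2\lceil C_0D\rceil$ cells of equal mass. Use the ramp on positive cells and its reflection on negative cells. Then merge adjacent cells not contained in $\mathcal R$, giving each of the $O(1)$ resulting cells a single atom. There are $O(D)$ atoms, and the entropy is at most $\bar qL+O(1)$.

In a cell contained in $\mathcal R$,

$$s\Gamma'(s)=Ns\,\phi(s)\frac{b'(\tau(s))}{b(\tau(s))^2}.$$

By Lemma D.2, this is at least $cN$ on a subinterval carrying a fraction at least $1-\eta$ of the cell's mass. The constant $c>0$ depends only on $\mathcal R$ and the ramp. Choose $C_0$ so that $cN\ge2D$.

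These subintervals have total mass at least $(1-\eta)\bar q-o(1)$. The probability that $z_1$ lies in one of them while $\beta z_1$ leaves it is $O(N\epsilon)=O(\ell)=o(1)$. When both lie in the same subinterval,

$$z_1\Gamma'(z_1)\ge2D,\qquad\Gamma(z_1)-\Gamma(\beta z_1)\ge2\epsilon D.$$

Since $|z|^2<2D$ with probability tending to one, (12) gives (13), both for $\ell=0$ and for $\ell>0$.

Letting $n_0\to\infty$ and $\eta\to0$ completes the proof of Theorem 2. $\square$

### D.3 Proof of Corollary 1

We may assume $\eta<1$. Use a ramp with parameter $\eta/4$ and a single set $\mathcal R_n$ of mass $1-\eta/4$.

For (a), take the sawtooth of Step 3 without merging any cells. All its $O_\eta(D)$ atoms have equal weight, and $\gamma(\mathcal F_0)\ge(1-\eta/4)^2-o(1)$. Both $I$ and $\log K$ are at most $\log D+O_\eta(1)$. Theorem 2(ii) therefore gives $\gamma(\mathcal F_{\delta\sqrt D})\to0$.

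For (b), take the staircase of Step 2 with $\ell=\delta\sqrt D$ and $n\ge4/\eta$. Use the *reflected* ramp on positive cells and the ramp on negative cells. Step 2 gives $\gamma(\mathcal F_\ell)\ge(1-\eta/4)^2-o(1)$. In every cell, $s\Gamma'(s)<0$ on a fraction at least $1-\eta/4$ of the mass. The last implication in (12) then gives $\gamma(\mathcal F_0)\le\eta/4+o(1)$. $\square$
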